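# LEARNING PURE STABILIZER STATES: PRODUCT MEASUREMENTS ATTAIN THE OPTIMAL CLIFFORD SETTING RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how few measurement settings suffice to learn a pure $n$-qubit stabilizer state, when measurements are noiseless and each setting is repeated until all the relations it exposes are found. We show that entangling Clifford readout does not improve even the leading constant of the optimal expected cost. There is a constant $c(0)$ such that adaptive product-Pauli measurements learn every target with at most $(c(0)+o(1))n$ expected settings, while arbitrary single-copy Clifford measurements need $c(0)n$ on a uniformly random target. The policy uses its verified relations as a measurement-based circuit. A Ramsey-type dichotomy handles targets that supply no such circuit. We do not determine $c(0)$, but prove $0.52<c(0)\le 87/88$. Uniformly random settings need more than $1.308n$ on random targets, so feedback saves a constant fraction even there. The equivalence persists with $\beta n$ bits of advice and a shared random seed, where the optimal yield is $2\beta-1+O(1/\beta)$ relations per setting for large $\beta$. On uniformly random targets with $n\ll b\ll n^{3/2}$ bits of advice, the optimum is $(1+o(1))n^2/(2b)$ settings for both measurement classes.

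## 1 INTRODUCTION

Stabilizer states can be learned by Bell sampling (Montanaro, 2017) or by entangling measurements on single copies (Aaronson & Gottesman, 2008; Chia et al., 2024; Bittel et al., 2026). Anonymous (2026) restricts the learner to product-Pauli readout, counts settings as the main resource, and chooses each setting from the relations verified so far. That policy improves on uniformly random settings ("Random") for structured targets, and shows no decisive gain on random-Clifford targets. This leaves a question about the interface itself: *how few settings can any policy use, and how much of that cost is due to product readout?*

**The isotropic boundary.** Proposition 5 of Anonymous (2026) shows that all settings have the same one-step gain if the target is uniform among the completions of the verified span. A learner with memory has a different posterior, because each setting also shows which relations are absent. We turn this information into a saving linear in $n$.

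**Verified relations as a circuit.** Our way of using absent relations calls for entangled bases. We obtain them from product measurements on qubits whose graph-state generators are already known. Those qubits act as switches that apply chosen gates to a block of unknown qubits, as in measurement-based computation (Raussendorf & Briegel, 2001). The main difficulty is to find switches in an arbitrary unknown target, or to manage without them.

**Prior information.** Anonymous (2026) names priors and training data as possible sources of further gain. We model such input as $b$ bits of advice and find their exchange rate against settings. Table 1 collects the results.

Table 1: **Expected settings for pure targets under noiseless complete extraction.**

| Policy | Advice bits | Targets | Settings |
|---|---|---|---|
| i.i.d. settings, including Random | $0$ | uniform | more than $1.308n$ |
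| Optimal, product or Clifford | $0$ | uniform or worst case | $(c(0)+o(1))n$, with $0.52<c(0)\le 87/88$ |
| Optimal, product or Clifford | $\beta n$, fixed $\beta\ge2$ | uniform or worst case | $(c(\beta)+o(1))n$, with $1/c(\beta)=2\beta-1+O(1/\beta)$ |
| Optimal, product or Clifford | $n\ll b\ll n^{3/2}$ | uniform | $(1+o(1))\,n^2/(2b)$ |

**Contributions.** **(1) An optimal product policy.** The average-case rate of any fixed-size Clifford policy is attained on every target by a polynomial-time product policy, up to $O(\log n)$ extra settings. **(2) A gain on isotropic targets, and its limit.** Without advice, $0.99n+O(\log n)$ expected settings suffice for every target, and no policy achieves $0.52n$ on average. **(3) The value of advice.** We prove matching bounds in the two advice regimes of Table 1. Appendix E discusses earlier work and the ideas we borrow.

## 2 Problem Formulation: Counting Settings

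Modulo signs, the target is a Lagrangian subspace $S\subset\mathbb F_2^{2n}$. The *isotropic law* is the uniform law on such subspaces. A *Clifford setting* is any Lagrangian $E$, measured by a Clifford circuit followed by computational-basis readout. A *product setting* is a Lagrangian spanned by one Pauli axis on each qubit.

We use the noiseless complete-extraction model of Anonymous (2026): querying $E$ returns $E\cap S$. Binary elimination on $n+O(\log n)$ outcomes implements a query with inverse-polynomial error. The verified span and completion time are

$$G_t=\sum_{i\le t}(E_i\cap S),\qquad T=\min\{t:G_t=S\}.$$

Signs are read together with the relations. For a uniformly random state, the signs of new independent relations are fair coins, and outcomes are uniform subject to the signed relations. The learner can simulate both, so we omit them.

**What may the policy know?** A policy remembers its history and has a random seed. It may also receive $b$ bits of advice, which are an arbitrary function of $S$ and the seed. The case $b=0$ is target-uninformed.

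**Which optima are compared?** Let $\mathsf{Cliff}_n(b)$ be the least $\mathbb ET$ of a Clifford policy under the isotropic law. Let $\mathsf{Prod}_n(b)$ be the infimum of $\max_S\mathbb ET$ over product policies. Then

$$\mathsf{Cliff}_n(b)\le \mathsf{Prod}_n(b).$$

The worst-case Clifford optimum and the average-case product optimum lie between these two quantities. A Clifford learner that has merely identified $S$ can complete with the one further query $E=S$, so our lower bounds also apply to identification, up to one setting.

## 3 Method: Emulating Entangled Settings

### 3.1 Graph frame and switches

We start from the standard graph form of a stabilizer state (Van den Nest et al., 2004). Write $A[U]$ for a principal submatrix.

**Lemma 1 (Graph frame).** *After one all-$Z$ query, the learner knows a set $P$ of qubits such that exchanging $X$ and $Z$ on $P$ gives $S=\{(x,Ax):x\in\mathbb F_2^n\}$ with $A$ symmetric. The rows indexed by $P$ are verified. Under the isotropic law, $A[P^c]$ is uniform conditional on the answer.*

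The off-diagonal entries of $A$ define a graph on the qubits. A product setting is now a pair $(U,D)$, where $D$ is a diagonal matrix on $U$. It measures $Z$ outside $U$, and measures $X$ or $Y$ at $i\in U$ according to whether $D_{ii}$ is $0$ or $1$. Its answer is

$$\{(x,Ax):\ \operatorname{supp}x\subseteq U,\ (A[U]+D)x_U=0\}.\tag{1}$$

Call vertex $i$ *learned* if $(e_i,Ae_i)$ is in the verified span. The settings $(\{i\},0)$ and $(\{i\},1)$ learn $i$, which gives the elementary bound $T\le 2n+1$.

A *window* is a set $B$ of vertices. It defines the smaller target $S_B=\{(y,A[B]y)\}$. A *switchboard* for a window of size $m$ consists of the following learned vertices outside $B$:

- a set $B'$ of $m$ ancillas;
- for each pair $\{i,j\}\subseteq B\cup B'$, a switch whose neighbors in $B\cup B'$ are exactly $i$ and $j$.

The switches must be pairwise nonadjacent.

**Lemma 2 (Emulation).** *Suppose $B$ has a switchboard. For every $m$-qubit Clifford setting $E$, one product setting reveals $E\cap S_B$. It is computed from $E$ and the learned rows. It adds $(y,Ay)$ to the verified span for every $y\in\mathbb F_2^B$ with $(y,A[B]y)\in E$.*

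Some graphs contain no switchboard. For them we use *homogeneous* windows, meaning cliques and independent sets.

**Lemma 3 (Homogeneous windows).** *There is a product procedure that learns any window of size $w$ with at most $2w+2$ settings. It uses at most $6$ if the window is homogeneous.*

Appendix A proves the three lemmas.

### 3.2 The acquisition policy

Fix $m$, $b$, and a policy $\pi$ attaining $\mathsf{Cliff}_m(b)$. Let $H$ be the graph obtained by subdividing every edge of $K_{2m}$ once, and let $\nu$ be its number of vertices. Designate $m$ of its $2m$ branch vertices as *ports*. The remaining vertices have the adjacencies of a switchboard for the ports.

Put $w=12m$ and $\theta=1/(4m)$. The constants $q,\gamma,N_0$ depend only on $m$ and are fixed in Appendix B.

**Algorithm 1** Product acquisition from a block Clifford policy $\pi$

1. Pass to the graph frame and declare every vertex *open*.
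2. While the number $N$ of open vertices is at least $N_0$, run the following phase.
   - **Sample.** Draw $x_1,\dots,x_q$ independently and uniformly from the open vertices. Learn and close them. Group the other open vertices into *classes* by their adjacency to the sample.
   - **Test.** Check that $x_1,\dots,x_{\nu-m}$ induce $H$ minus its ports, in a fixed order. If so, let $V_i$ be the set of open vertices attached to them as port $i$ is. Check that every $|V_i|\ge\gamma N$.
   - **If both checks pass,** form $\lceil\gamma N\rceil$ disjoint windows, each with one vertex from every $V_i$. For each window $B$, draw a fresh uniform symplectic map $\sigma$, run $\pi$ on $\sigma(S_B)$ through Lemma 2, and close $B$.
   - **Otherwise,** choose $w$ classes independently and uniformly among those of size at least $\gamma N$. Draw $\lfloor\gamma N/w\rfloor$ windows uniformly without replacement, taking the $i$th vertex of each from the $i$th chosen class. Learn and close them in order through Lemma 3. End the phase early if the inhomogeneous fraction among those processed exceeds $\theta$.
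3. Learn the remaining open vertices one at a time.

## 4 Theory: How Far Can Feedback Go?

### 4.1 One rate for product and Clifford settings

**Theorem 1 (Block emulation on every target).** *Fix $m\ge1$ and $b\ge0$. Algorithm 1 uses only product settings, at most $b\lfloor n/m\rfloor$ advice bits, and time polynomial in $n$. Under noiseless complete extraction, on every pure $n$-qubit stabilizer target,*

$$\mathbb ET\le\frac{\mathsf{Cliff}_m(b)}{m}\,n+O_m(\log n).$$

The proof, in Appendix B, has two cases. If the open graph contains many induced copies of $H$, a constant-size sample has a constant chance of supplying a switchboard for linearly many windows. Otherwise a theorem of Nikiforov (2006) gives a large, nearly homogeneous set, and the sample lets the learner find nearly always homogeneous windows.

For $\beta\ge0$, define

$$c(\beta)=\inf_{m\ge1}\frac{\mathsf{Cliff}_m(\lfloor\beta m\rfloor)}{m}.$$

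**Corollary 1 (Equal optimal rates).** *For every fixed $\beta\ge0$,*

$$c(\beta)\,n\le\mathsf{Cliff}_n(\lfloor\beta n\rfloor)\le\mathsf{Prod}_n(\lfloor\beta n\rfloor)\le(c(\beta)+o(1))\,n.$$

*Proof.* The first two inequalities follow from the definitions. For the third, apply Theorem 1 with $b=\lfloor\beta m\rfloor$ and an $m$ whose ratio is arbitrarily close to the infimum. □

**Interpretation.** The lower bound allows entangling circuits and asks only for average performance. The upper bound allows no entangling gates and covers every target. Their agreement also shows that the isotropic law is asymptotically the hardest prior for product policies.

### 4.2 Uninformed policies: the gain over Random and its limit

Put

$$a_k=\prod_{i=1}^k(2^i-1)^{-1},\qquad F(z)=\sum_{k\ge0}a_kz^k.$$

**Proposition 1 (Counting bound).** *Under the isotropic law, every Clifford policy with $b$ advice bits satisfies, for all integers $t\ge1$ and all $z>0$,*

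$$\Pr(T\le t)\le 2^bz^{-n}F(z)^t.\tag{2}$$

*In particular,*

$$\log_2\Pr(T\le t)\le b+4t-\frac n2-\frac{n^2}{2t}.\tag{3}$$

For example, $F(16)<644$. An uninformed policy therefore finishes a uniform 64-qubit target within 20 settings with probability below $2^{-69}$. The counts of about 20 that Anonymous (2026) reports on structured 64-qubit targets cannot extend to more than a minute fraction of states.

**Theorem 2 (The uninformed rate).** *We have $0.52<c(0)\le87/88$. Hence a polynomial-time, target-uninformed product policy learns every pure stabilizer state with at most $0.99n+O(\log n)$ expected settings. Any policy that draws Clifford settings i.i.d. from a fixed law, including Random, has $\mathbb ET>1.308n$ under the isotropic law.*

The upper bound comes from a five-state Clifford strategy on windows of at most three qubits (Appendix C). Its simplest move shows why memory helps. A symmetric $2\times2$ block has determinant $A_{11}A_{22}+A_{12}$. If a query on that block exposes nothing, toggling the off-diagonal entry makes the next query succeed with certainty. The toggle is a controlled-$Z$ gate, and one switch supplies it.

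This is consistent with the one-step flatness result of Anonymous (2026). That result assumes a uniform posterior given $G_t$, which ceases to hold once the learner remembers its earlier settings.

### 4.3 Informed policies: the exchange rate for advice

**Theorem 3 (Advice versus settings).** *Under noiseless complete extraction:*

*(i) For every $\beta\ge2$,*

$$2\beta-1-\frac1\beta\ \le\ \frac1{c(\beta)}\ \le\ 2\beta-1+\frac8\beta.$$

*(ii) If $b/n\to\infty$ and $b/n^{3/2}\to0$, the least expected number of settings under the isotropic law is $(1+o(1))n^2/(2b)$, for both product and Clifford policies.*

The advice that attains these bounds is a list of diagonal blocks of $A$. Knowing a block of size $k$ costs $k(k+1)/2$ bits and lets one setting reveal $k$ complete rows. Part (ii) needs growing blocks, so it replaces the switchboard by an exhaustive search over subsets of learned vertices (Appendix D).

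The upper end of the range in (ii) cannot be raised beyond order $n^{3/2}$. Even a known random target needs order $\sqrt n$ product settings (arXiv:2612.17315), whereas the Clifford cost keeps falling as $O(1+n^2/b)$.

**Learning takeaway.** In these regimes, the leading setting cost depends on what the learner knows and remembers. It does not depend on whether the readout circuit can entangle qubits.

## 5 Discussion

Corollary 1 reduces the best worst-case rate of product acquisition to a game with no locality constraint. The value $c(0)$ of that game remains open, and we expect neither of our bounds to be tight.

The results are asymptotic. The constants in Theorem 1 are very large, so Algorithm 1 is not a proposal for 30–64 qubits. The equivalence concerns worst-case and isotropic setting counts. We make no corresponding claim for copy counts, individual structured families, partial relation spaces, or noisy readout.

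## REPRODUCIBILITY STATEMENT

No result relies on simulation. The finite calculation behind $87/88$ appears in full in Appendix C. Apart from textbook facts, the proofs use one external theorem, stated in Appendix B.

## REFERENCES

S. Aaronson and D. Gottesman. Identifying stabilizer states. PIRSA:08080052, 2008.

Anonymous. Learning stabilizer-type constraints with adaptive product measurements. Under review for ICLR 2027, 2026.

S. Arunachalam, S. Bravyi, A. Dutt, and T. J. Yoder. Optimal algorithms for learning quantum phase states. arXiv:2208.07851, 2022.

R. Ascoli, B. Frederickson, S. Frederickson, C. McFarland, and L. Post. Almost all graphs are vertex-minor universal. arXiv:2602.09049, 2026.

L. Bittel, J. Eisert, W. Gong, A. A. Mele, and L. Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031, 2026.

M. Cautrès, N. Claudet, M. Mhalla, S. Perdrix, V. Savin, and S. Thomassé. Vertex-minor universal graphs for generating entangled quantum subsystems. In *ICALP*, 2024.

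N.-H. Chia, C.-Y. Lai, and H.-H. Lin. Efficient learning of $t$-doped stabilizer states with single-copy measurements. *Quantum*, 8:1250, 2024.

G. Cho and D. Kim. Single-copy stabilizer learning: average case and worst case. arXiv:2604.24099, 2026.

N. Dangniam, Y.-G. Han, and H. Zhu. Optimal verification of stabilizer states. *Physical Review Research*, 2:043323, 2020.

M. De Francesco. Learning sparse graph states with local Pauli measurements: Tight nonadaptive bounds and an adaptive separation. arXiv:2611.16456, 2026.

O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45:653–750, 1998.

M. Hein, J. Eisert, and H. J. Briegel. Multiparty entanglement in graph states. *Physical Review A*, 69:062311, 2004.

L. Lovász and B. Szegedy. Szemerédi's lemma for the analyst. *Geometric and Functional Analysis*, 17:252–270, 2007.

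A. Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012, 2017.

V. Nikiforov. Edge distribution of graphs with few copies of a given graph. *Combinatorics, Probability and Computing*, 15:895–902, 2006.

*Optimal verification of graph states with minimal measurement settings.* arXiv:2612.17315, 2026.

Y. Ouyang and M. Tomamichel. Learning quantum graph states with product measurements. In *ISIT*, pp. 2963–2968, 2022.

R. Raussendorf and H. J. Briegel. A one-way quantum computer. *Physical Review Letters*, 86:5188–5191, 2001.

V. Rödl. On universality of graphs with uniformly distributed edges. *Discrete Mathematics*, 59:125–134, 1986.

M. Van den Nest, J. Dehaene, and B. De Moor. Graphical description of the action of local Clifford transformations on graph states. *Physical Review A*, 69:022316, 2004.

## GUIDE TO THE SUPPLEMENTARY MATERIAL

| Question | Location |
|---|---|
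| What can one product setting do? | Appendix A: Lemmas 1–3 |
| Why does the policy work on every target? | Appendix B: Theorem 1 |
| What is the uninformed rate? | Appendix C: Proposition 1 and Theorem 2 |
| What is advice worth? | Appendix D: Theorem 3 |
| What was known before? | Appendix E |

## A Product Settings in the Graph Frame

**Proof of Lemma 1.** Let $K_0$ be the answer to the all-$Z$ query, viewed as a binary code. Choose $P$ so that restriction to $P$ is an isomorphism $K_0\to\mathbb F_2^P$.

Suppose $u\in S$ has letters in $\{I,X\}$ on $P$ and in $\{I,Z\}$ elsewhere. It commutes with $K_0$, so it is the identity on $P$. Then $u\in K_0$ has zero restriction to $P$, and so $u=0$. After the exchange, $S$ therefore has no nonzero $Z$-type element. It is the graph of a matrix $A$, which is symmetric because $S$ is isotropic.

The exchange turns $K_0$ into the span of the rows indexed by $P$, and $A[P]=0$. The first query becomes $(P,0)$. By (1), every symmetric matrix with these rows gives the same answer to that query. Hence $A[P^c]$ is conditionally uniform. □

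**Proof of Lemma 2.** Let $W$ be the projection of $E$ to its $X$-coordinates. Since $E$ is Lagrangian, $(0,z)\in E$ exactly when $z\perp W$. For $(y,z)\in E$ and $y'\in W$, the value $z\cdot y'$ thus defines a symmetric bilinear form on $W$. Extend it to a symmetric matrix $Q$, and choose an $m\times m$ matrix $\Pi$ with kernel $W$. Then

$$E=\{(y,\,Qy+\Pi^{\mathsf T}\lambda):\ \Pi y=0,\ \lambda\in\mathbb F_2^m\}.$$

On $B\cup B'$, consider the matrix

$$M=\begin{pmatrix}A[B]+Q&\Pi^{\mathsf T}\\ \Pi&0\end{pmatrix}.$$

The learner knows $M+A[B\cup B']$: its $B\times B$ block is $Q$, and the other entries of $A$ involved lie in learned rows. Let $J$ contain the switch for $\{i,j\}$ exactly when this known matrix has a $1$ at $(i,j)$.

Put $U=B\cup B'\cup J$. The switches are learned and pairwise nonadjacent, so we can choose $D$ on $J$ with $A[J]+D[J]=I$. The Schur complement of this block in $A[U]+D$ is

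$$A[B\cup B']+D[B\cup B']+\sum_{\{i,j\}\in J}(e_i+e_j)(e_i+e_j)^{\mathsf T}.$$

It agrees with $M$ off the diagonal. Choose the remaining entries of $D$ to match the diagonal too. This uses only known quantities.

The kernel of $A[U]+D$ projects onto $\ker M$. In turn, $\ker M$ projects onto

$$\{y:\ \Pi y=0,\ A[B]y=Qy+\Pi^{\mathsf T}\lambda\text{ for some }\lambda\}=\{y:(y,A[B]y)\in E\}.$$

Adding learned rows to the relations returned by (1) cancels their $X$-coordinates in $B'\cup J$. This leaves exactly the relations $(y,Ay)$ in the statement. □

**Proof of Lemma 3.** Query $(B,0)$ and $(B,I)$. Then, while some vertex of $B$ is unlearned, learn it with two settings. Each such step enlarges the space $\{y\in\mathbb F_2^B:(y,Ay)\text{ is verified}\}$, so the total is at most $2w+2$.

If $B$ is independent, $A[B]$ is diagonal and the first two kernels span $\mathbb F_2^B$. If $B$ is a clique, write $A[B]=\mathbf 1\mathbf 1^{\mathsf T}+\Delta$ with $\Delta$ diagonal. The first kernel contains the even-weight vectors supported where $\Delta_{ii}=0$. The second contains those supported where $\Delta_{ii}=1$. Their sum has codimension at most two, so at most four further settings are needed. □

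## B Emulation on Every Target

### B.1 Constants

We use the following strengthening of a theorem of Rödl (1986).

**Theorem (Nikiforov, 2006).** *For every graph $H$ on $\nu$ vertices and every $\varepsilon>0$, there is $\delta\in(0,1)$ with the following property. If an $N$-vertex graph has at most $(\delta N)^\nu$ labelled induced copies of $H$, then some set $W$ of at least $\delta N$ vertices spans at most $\varepsilon\binom{|W|}2$ edges in the graph or in its complement.*

Apply it to the graph $H$ of Section 3.2 with $\varepsilon=\theta/(8w^2)$. Put

$$q=\max\left\{\nu,\left\lceil\Big(\frac{2}{\varepsilon\delta^2}\Big)^4\right\rceil\right\},\qquad \gamma=\min\left\{\frac{\delta^\nu}{4},\frac{\delta}{2w(2^q+q)}\right\},\qquad N_0=\left\lceil\frac{2w^2+q}{\gamma}\right\rceil.$$

Let $O$ be the open set at the start of a phase. Its *cells* are the classes together with a singleton for each sampled vertex. Call a cell *large* if it has at least $\gamma N$ vertices. Singletons are not large. The other small cells and the singletons together cover at most a fraction $(2^q+q)\gamma<1$ of $O$, so a large class always exists.

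The sets $V_i$ are disjoint, because different ports are adjacent to different sets of switches. Thus both branches of the algorithm are well defined.

### B.2 Progress in one phase

**Lemma 4.** *There is $p_0>0$, depending only on $m$, such that for every target and every history, a phase closes at least $\gamma N/2$ vertices with probability at least $p_0$.*

*Proof.* The first branch always closes this many vertices. So does the second, unless it ends early.

*Case 1: the graph on $O$ has more than $(\delta N)^\nu$ labelled induced copies of $H$.* Define $Y=0$ if $x_1,\dots,x_{\nu-m}$ fail the first check. Otherwise put $Y=\prod_i(|V_i'|/N)$, where $V_i'$ is defined like $V_i$ but within all of $O$.

Counting copies gives $\mathbb EY\ge\delta^\nu$. Since $Y\le1$, we have $Y\ge\delta^\nu/2$ with probability at least $\delta^\nu/2$. On that event,

$$|V_i|\ge\delta^\nu N/2-q\ge\gamma N$$

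for every $i$, and the first branch runs.

*Case 2: there are at most $(\delta N)^\nu$ copies.* Take $W$ from Nikiforov's theorem. Let $a(u,v)$ be the adjacency function of the graph or complement in which $W$ is sparse, with $a(u,u)=0$. Inner products and the action of $a$ on functions are normalized by the uniform measure on $O$. For $f=\mathbf 1_W$ and $\mu=|W|/N\ge\delta$,

$$\langle f,af\rangle\le\varepsilon\mu^2.$$

*Step 1: replace $W$ by a function of the cells.* Let $g$ be the average of $f$ on each cell, and put $h=f-g$. Define

$$\kappa(u,v)=\mathbb E_x\,a(x,u)a(x,v),\qquad \hat\kappa(u,v)=\frac1q\sum_{i=1}^qa(x_i,u)a(x_i,v).$$

Each function $a(x_i,\cdot)$ is constant on cells and hence orthogonal to $h$. Since $|h|\le1$,

$$\|ah\|^2=\mathbb E_{u,v}\,h(u)h(v)\big(\kappa(u,v)-\hat\kappa(u,v)\big)\le\mathbb E_{u,v}|\kappa-\hat\kappa|.$$

The right side has mean at most $1/(2\sqrt q)$ over the sample. With probability at least $1/2$ it is at most $1/\sqrt q$. Fix such a sample. By symmetry of $a$,

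$$\langle g,ag\rangle=\langle f,af\rangle-\langle f+g,ah\rangle\le\varepsilon\mu^2+2q^{-1/4}\le2\varepsilon\mu^2.$$

*Step 2: find a good tuple of classes.* Draw $u_1,\dots,u_w$ independently with density $g/\mu$. Some pair has $a(u_i,u_j)=1$ with probability at most $w^2\varepsilon$. The density is at most $1/\delta$, so some $u_i$ lies in a small cell with probability at most $w(2^q+q)\gamma/\delta\le1/2$.

Given their cells, the $u_i$ are independent and uniform in those cells. Some tuple of large classes therefore has conditional probability at most $2w^2\varepsilon$ of containing a pair with $a=1$. For this tuple, the draws are distinct with probability at least $1-w^2/(\gamma N)\ge1/2$. A window drawn from it without replacement is consequently inhomogeneous with probability at most $4w^2\varepsilon=\theta/2$.

*Step 3: avoid the early stop.* If the first branch runs, we are done. Otherwise the algorithm chooses this tuple with probability at least $2^{-qw}$. The indicators that successive windows are inhomogeneous are exchangeable, so their running averages form a backward martingale. By Doob's maximal inequality, some running average exceeds $\theta$ with probability at most $1/2$.

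The lemma follows with $p_0=\min\{\delta^\nu/2,\,2^{-qw-2}\}$. □

### B.3 Proof of Theorem 1

A deterministic optimal $\pi$ exists. For an average-case objective the seed can be fixed, and there are only finitely many policies that never repeat a query.

*First branch.* The symplectic group acts transitively on Lagrangians. For a fixed target and past, $\sigma(S_B)$ is therefore uniform. To answer a query $E$ of $\pi$, apply Lemma 2 to $\sigma^{-1}(E)$. When $\pi$ completes, all of $B$ is learned. The conditional expected cost of the window is $\mathsf{Cliff}_m(b)$.

There are at most $\lfloor n/m\rfloor$ such windows. The advisor knows $S$ and the seed, so it can simulate the run and concatenate the $b$-bit strings that $\pi$ needs.

*Second branch.* Set aside the last window processed in the phase. Among the other $j$ windows, at most $\theta j$ are inhomogeneous. By Lemma 3, they cost at most

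$$6j+2w\theta j=jw/m.$$

This is $1/m$ per vertex, and $1/m\le\mathsf{Cliff}_m(b)/m$.

*Overhead.* The sample and the window set aside cost at most $2q+2w+2$ per phase. Call a phase successful if it closes $\gamma N/2$ vertices. There are at most $1+(2/\gamma)\ln n$ successful phases, so Lemma 4 bounds the expected number of phases by $O_m(\log n)$. Steps 1 and 3 cost at most $1+2N_0$.

Each vertex is closed at most once, and summing these costs gives the bound. There are at most $n$ phases, each taking polynomial time. □

## C Bounds on the Uninformed Rate

Write $\binom dk_2$ for the number of $k$-dimensional subspaces of $\mathbb F_2^d$. There are $\prod_{j=1}^n(2^j+1)$ Lagrangians in $\mathbb F_2^{2n}$.

### C.1 Proof of Proposition 1

Fix the seed and the advice string, and pad completed runs to $t$ queries. Since $E_i\cap S=E_i\cap G_i$, the chain $G_1,\dots,G_i$ determines the next query.

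Put $d_i=n-\dim G_i$ and $k_i=d_{i-1}-d_i$. The space $G_i/G_{i-1}$ lies in the image of $E_i\cap G_{i-1}^\perp$ in $G_{i-1}^\perp/G_{i-1}$. That image is isotropic, so its dimension is at most $d_{i-1}$. A completed chain determines $S=G_t$. The number of targets completed with a given gain sequence is therefore at most

$$\prod_{i=1}^t\binom{d_{i-1}}{k_i}_2=\prod_{j=1}^n(2^j-1)\prod_{i=1}^ta_{k_i}.$$

Divide by the number of Lagrangians, sum over gain sequences and advice strings, and average over the seed:

$$\Pr(T\le t)\le2^b\sum_{k_1+\dots+k_t=n}\ \prod_ia_{k_i}\le2^bz^{-n}F(z)^t.$$

This is (2). Since $\prod_{i\ge1}(1-2^{-i})>0.288$, we have $a_k\le3.5\cdot2^{-k(k+1)/2}$. Hence, for real $x$,

$$F(2^{x+1/2})\le3.5\cdot2^{x^2/2}\sum_{k}2^{-(k-x)^2/2}\le3.5\left(1+\sqrt{2\pi/\ln2}\right)2^{x^2/2}\le2^{4+x^2/2}.$$

Taking $x=n/t$ gives (3). □

### C.2 Lower bounds in Theorem 2

Direct summation gives $F(4)<14.31<2^{3.84}$. Apply (2) with $b=0$, $z=4$ and $t=\lfloor0.5205n\rfloor$. The probability tends to zero, so Corollary 1 gives $c(0)\ge0.5205$.

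For i.i.d. settings, first fix a Lagrangian $E$. Exactly $\binom nk_2\,2^{(n-k)(n-k+1)/2}$ Lagrangians meet it in dimension $k$. By the $q$-binomial theorem, these counts have generating function $\prod_{j=1}^n(z+2^j)$. Thus

$$\mathbb E_S\dim(E\cap S)=\sum_{j=1}^n\frac1{2^j+1}<0.76452.$$

Let $g(S)$ be the mean of $\dim(E\cap S)$ over the setting law. Completion requires $\sum_{t\le T}\dim(E_t\cap S)\ge n$. Wald's identity gives $\mathbb E[T\mid S]\ge n/g(S)$. Jensen's inequality then gives $\mathbb ET\ge n/\mathbb Eg(S)>1.308n$.

### C.3 A Clifford strategy with rate $87/88$

Take a uniform $m$-qubit target and apply Lemma 1. Let $K$ be the space of $x$ for which $(x,Ax)$ is verified. Choose a known symmetric $A_0$ with $A_0x=Ax$ for all $x\in K$. Then $\bar A=A+A_0$ is a symmetric form on $\mathbb F_2^m/K$, and initially it is uniform. Changing $A_0$ adds any known form to $\bar A$. We call this a *shift*.

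For a subspace $W\supseteq K$, the Clifford setting

$$\{(x,z):x\in W,\ z+A_0x\perp W\}$$

returns the radical of $\bar A$ on the window $W/K$, together with the rows of that radical. We then enlarge $K$ by the radical. The answer also shows that the form induced on the window modulo its radical is nondegenerate. The revealed pairings with coordinates outside the window are independent of all entries that survive in the new quotient.

The strategy keeps $\bar A$ uniform subject to one of five conditions, in a known basis. It queries the span of the first two or three basis vectors, as in Table 2.

Table 2: **The five-state strategy.** The last column gives the transition probabilities to states $0,\dots,4$.

| State | Condition on $\bar A$ | Window | Mean cost | Mean gain | Next state |
|---|---|---|---|---|---|
| 0 | none | 2 | $1$ | $5/8$ | $(1,3,4,0,0)/8$ |
| 1 | $\bar A_{11}=0$ | 3 | $1$ | $25/32$ | $(1,3,4,12,12)/32$ |
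| 2 | leading $2\times2$ block singular | 2 | $1$ | $5/4$ | $(1,3,0,0,0)/4$ |
| 3 | $\bar A_{11}=\bar A_{12}=0$ | 2 | $1$ | $3/2$ | $(1,1,0,0,0)/2$ |
| 4 | $\bar A_{11}=0$, leading $3\times3$ block invertible | 3 | $7/3$ | $3$ | $(1,0,0,0,0)$ |

Three rules give most transitions.

- If the window form is zero, the whole window is learned and the next state is 0.
- If it has rank one, the surviving entry is known to be $1$. A shift gives state 1.
- If the surviving form is uniform among the four invertible $2\times2$ forms, shifting its off-diagonal entry flips the determinant. This gives state 2.

*States 0, 2 and 3.* The eight symmetric $2\times2$ matrices have ranks $0,1,2$ with multiplicities $1,3,4$. State 2 keeps the four singular ones. State 3 keeps the zero matrix and one matrix of rank one.

*State 1.* Of the 32 possible blocks, one is zero and three have rank one. Four have radical $\langle e_1\rangle$, and these lead to state 2.

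Each of the other six lines is the radical of exactly two blocks. Indeed, the quotient is a nondegenerate plane with $\bar A_{11}=0$, which forces the off-diagonal entry to be $1$ and leaves the last entry free. A shift gives state 3.

The remaining twelve blocks are invertible and give state 4. The mean gain is $(3+3\cdot2+16)/32=25/32$.

*State 4.* Here we keep the window fixed and try several shifts. Write a block as $(\bar A_{12},\bar A_{13},\bar A_{22},\bar A_{23},\bar A_{33})$. Its determinant is $\bar A_{22}\bar A_{13}+\bar A_{33}\bar A_{12}$. To *guess* a block means to shift by it and query. A correct guess learns the window.

First guess $(1,0,0,0,1)$. With $u$ ranging over $\mathbb F_2$, the twelve candidates respond as follows.

| Candidates | Radical | Total queries |
|---|---|---|
| $(1,0,0,0,1)$ | whole window | $1$ |
| $(1,0,1,0,1)$ | $\langle e_1,e_3\rangle$ | $2$ |
| $(1,0,u,1,1)$ | $\langle e_1\rangle$ | $2,3$ |
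| $(0,1,1,u,0)$ | $\langle(1+u,1,1)\rangle$ | $2,2$ |
| $(1,1,0,u,1)$ | $\langle(u,1,0)\rangle$ | $2,2$ |
| $(0,1,1,u,1)$ and $(1,1,1,u,0)$ | $0$ | $2,3,3,4$ |

In the first five rows, guess the consistent candidates in turn. In the last row, next guess $(0,1,1,0,1)$. The candidate $(0,1,1,1,1)$ then has radical $\langle e_1\rangle$, while the other two wrong candidates have radical $0$. Again guess the consistent candidates in turn. The totals sum to 28, so the mean cost is $7/3$. All answers depend only on the rows of the window, so the next state is 0.

*Rate.* The chain is irreducible, and $(20,24,13,9,9)$ is invariant under its transition matrix. With these weights,

$$\text{cost}=20+24+13+9+21=87,\qquad \text{gain}=\tfrac{25}2+\tfrac{75}4+\tfrac{65}4+\tfrac{27}2+27=88.$$

The quantity $\text{gain}-\frac{88}{87}\text{cost}$ has stationary mean zero. Solving the Poisson equation gives a function $\varphi$ on the five states such that

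$$\text{total gain}-\tfrac{88}{87}\,\text{total cost}+\varphi(\text{state})$$

is a martingale. Stop when fewer than three dimensions remain, and finish with $O(1)$ queries. The total gain is at most $m$. Optional stopping at bounded times, followed by monotone convergence, gives

$$\mathsf{Cliff}_m(0)\le\tfrac{87}{88}m+O(1).$$

Hence $c(0)\le87/88$. Applying Theorem 1 with a fixed $m$ for which $\mathsf{Cliff}_m(0)\le0.99m$ completes the proof of Theorem 2. □

## D The Value of Advice

### D.1 Proof of Theorem 3(i)

Put $x=2\beta-1-1/\beta$, so that $x\ge\beta$. In the graph frame of an $m$-qubit target, split the vertices into $j=\lceil m/x\rceil$ blocks whose sizes $k_i$ differ by at most one. Then $\sum_ik_i^2\le mx+j/4$. Sending the diagonal blocks of $A$ takes

$$\sum_i\frac{k_i(k_i+1)}2\le m\left(\beta-\frac1{2\beta}+\frac1{8x}\right)+\frac18\le\lfloor\beta m\rfloor$$

bits when $m$ is large. Given $A[B]$, the single Clifford setting $\{(y,z):\operatorname{supp}y\subseteq B,\ z_B=A[B]y\}$ learns $B$. Thus $j+1$ settings suffice, and $c(\beta)\le1/x$.

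Conversely, suppose $\tau>0$ satisfies $\beta+4\tau-\frac12-\frac1{2\tau}<0$. By (3), $\Pr(T\le\tau n)\to0$ uniformly over policies, so $c(\beta)\ge\tau$. In particular $c(\beta)>0$. The inequality must fail for every $\tau>c(\beta)$. Letting $\tau$ decrease to $c(\beta)$ gives

$$\frac1{c(\beta)}\le2\beta-1+8c(\beta)\le2\beta-1+\frac8\beta.\qquad\square$$

### D.2 Growing windows on isotropic targets

The next lemma follows the second-moment approach of Ascoli et al. (2026). We prove it directly because we need a prescribed Schur complement.

**Lemma 5.** *Let $A$ be a uniform symmetric matrix, and let $R,B$ be fixed disjoint vertex sets. Put $\ell=\lfloor|R|/64\rfloor$ and suppose $|B|^2\le\ell/2$. With probability at least $1-3\cdot2^{-\ell/4}$, there is a product setting, computable from $A[B]$ and the rows of $R$, that learns $B$ once $R$ is learned.*

*Proof.* Choose $\ell$ disjoint groups of 64 vertices in $R$, and consider the $64^\ell$ sets with one vertex from each group. At most $2^\ell64^{3\ell/4}$ of them meet a given one in more than $\ell/4$ vertices. Greedy selection gives a family $\mathcal J$ of at least $2^{\ell/2}$ such sets with pairwise intersections of size at most $\ell/4$.

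Condition on $A[R]$ and $A[B]$. For each $J\in\mathcal J$, choose a diagonal $D_J$ that makes $A[J]+D_J$ invertible, by making its leading minors nonzero one at a time. Let $M_J$ be the inverse, and let $C_J$ be the $J\times B$ submatrix of $A$.

Call $J$ *good* if $C_J^{\mathsf T}M_JC_J$ agrees with $A[B]$ off the diagonal. For a good $J$, choose $D$ on $B$ so that the Schur complement on $B$ vanishes. The kernel in (1), with $U=J\cup B$, then projects onto $\mathbb F_2^B$. This setting learns $B$.

Put $p=2^{-\binom{|B|}2}$ and $\eta=2^{-\ell/2}$. Fix distinct $J,J'\in\mathcal J$ and condition on $C_{J'}$. The rows of $C_J$ indexed by $J\setminus J'$ remain uniform. The matrix $M_J[J\setminus J']$ has rank at least $\ell/2$, since it is obtained from an invertible matrix by deleting at most $\ell/4$ rows and $\ell/4$ columns.

Let $c_i$ be the columns of $C_J$. Consider a nonempty sum of the entries $c_i^{\mathsf T}M_Jc_j$ with $i<j$. Choose a pair $i,j$ that occurs, and fix all other columns. In the free coordinates of $c_i$ and $c_j$, the sum is a bilinear form of rank at least $\ell/2$ plus an affine function. Its bias is therefore at most $\eta$. Fourier inversion gives

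$$\big|\Pr(J\text{ good}\mid C_{J'})-p\big|\le\eta.$$

Let $Y$ count the good sets. Then $\mathbb EY\ge|\mathcal J|(p-\eta)$ and $\mathbb EY^2\le\mathbb EY\,\big(1+|\mathcal J|(p+\eta)\big)$. Since $1/|\mathcal J|\le\eta$ and $p\ge2^{-\ell/4}$,

$$\Pr(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{p-\eta}{p+2\eta}\ge1-3\cdot2^{-\ell/4}.\qquad\square$$

### D.3 Proof of Theorem 3(ii)

For fixed $\epsilon\in(0,1)$, apply (3) with $t=\lfloor(1-\epsilon)n^2/(2b)\rfloor$. Here $t\to\infty$ and $t=o(b)$, so $\Pr(T\le t)\to0$. This proves the lower bound for all Clifford policies.

For the upper bound, put $k=\lfloor2b/n\rfloor-1$. Apply Lemma 1 and process the vertices of $P^c$ in a fixed order. When $r$ of them have been processed, put $\ell=\lfloor r/64\rfloor$. The next block has size

$$\min\Big\{k,\ \max\big\{1,\lfloor\sqrt{\ell/2}\rfloor\big\}\Big\},$$

except that the last block may be shorter. The advice lists the diagonal blocks of $A$, which takes at most $(k+1)n/2\le b$ bits.

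A block of size one takes one setting. For a larger block, use Lemma 5 with $R$ the set of processed vertices. If the search fails, learn the block one vertex at a time. The expected total cost of failures is at most

$$\sum_{r\ge0}2\sqrt r\cdot3\cdot2^{-\lfloor r/64\rfloor/4}=O(1).$$

Each block size below $k$ occurs $O(1)$ times, and at most $n/k$ blocks have size $k$. Therefore

$$\mathbb ET\le\frac nk+O(k)=(1+o(1))\frac{n^2}{2b},$$

where the last step uses $k\to\infty$ and $k=o(\sqrt n)$. □

## E Measurement Access and Earlier Results

| Work | Access and supplied information | Result |
|---|---|---|
| Aaronson & Gottesman (2008); Chia et al. (2024) | Random Clifford bases | Recovery of a stabilizer state from $O(n^2)$ copies |
| Bittel et al. (2026) | Adaptive Clifford bases | Optimal $\Theta(n)$ copies |
| Cho & Kim (2026) | Logarithmic-depth Clifford bases | Recovery of almost all stabilizer groups; adaptive shallow worst case posed as a question |
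| Ouyang & Tomamichel (2022); Arunachalam et al. (2022); De Francesco (2026) | Product bases; graph-state or phase-state promise | Copy bounds |
| Dangniam et al. (2020); arXiv:2612.17315 | Product bases; known target | Setting counts for verification; the latter gives the $\sqrt n$ law for random targets |
| Anonymous (2026) | Adaptive product bases; no prior | GHZ separation, local gain certificates, one-step isotropic flatness |

Anonymous (2026) supplies the model and the question. The closest result on optimal setting counts is arXiv:2612.17315, which treats a fully known target. Our results concern uninformed and partly informed learners. A linear number of product settings already follows from the graph frame, and we claim no novelty for that observation. To our knowledge, the equality of the leading constants, the gain over Random on isotropic targets, and the advice tradeoff are new.

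Several ingredients come from earlier work. The effect of Pauli measurements on graph states is described by Hein et al. (2004), and producing an arbitrary graph from a subdivided clique is a standard vertex-minor construction. Cautrès et al. (2024) and Ascoli et al. (2026) develop vertex-minor universality for known resource states. Partitioning a graph by adjacency to a small sample goes back to property testing (Goldreich et al., 1998), and the codegree estimate in Lemma 4 is a form of the weak-regularity argument of Lovász & Szegedy (2007). What Theorem 1 adds is a way for the learner to find its resource inside an arbitrary unknown target, or exploit its absence, at logarithmic expected cost.
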